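# On the recognizability of coverage failures of pointwise confidence intervals in nonparametric regression

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G15, Secondary 62G08, 62C20.

*Key words and phrases.* Nonparametric regression, error in coverage probability, undersmoothing, relevant subset, modulus of continuity.

**Abstract.** We ask whether the data reveal if a pointwise confidence interval contains the true value. The regression function has $r$ derivatives, and the errors are independent and heteroscedastic, with bounded moments and variances bounded below. Suppose that the coverage probability is within $\delta$ of the nominal level, from above and below, on a neighbourhood of the true model. If the interval is one-sided and $\delta\to0$, then any rate-optimal estimator tells us, with probability tending to one, whether it covers. For Gaussian errors with known variances and $n^{-r}\le\delta\le1$, the worst-case error probability of the best such verdict is of exact order $\delta^{1/(2r+1)}$. Here accuracy is assumed on a smoothness class and the verdict is judged on a fixed fraction of it. For unknown errors the exponent is the same up to an arbitrarily small loss, if the neighbourhood is large enough. If only the total coverage of a two-sided interval is controlled, there is an observable event on which the conditional coverage is asymptotically at most $1/2$, and this constant is best possible.

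## 1. Introduction

Confidence intervals for the value $\theta=m(x_0)$ of a regression function are commonly ranked by the distance between their coverage probability and the nominal level $1-\alpha$. Following [Hal91], Neumann [Neu92] used this criterion to compare undersmoothing with bias correction under heteroscedastic errors. With $r$ derivatives, his one-sided intervals have a coverage error of order $n^{-2r/(2r+3)}$. The comparison was extended to robust bias correction in [CCF18], and the best rates within a class of Wald intervals were found in [CCF22].

The construction in [Neu92] contains two estimators of $m$. The first has a small bandwidth $h$ and determines the confidence limit $L$, which is asymptotically normal on the scale $(nh)^{-1/2}$. The second has a rate-optimal bandwidth $f\gg h$ and serves only to form residuals. Its error is $o_P((nh)^{-1/2})$, so with probability tending to one it lies on the same side of $L$ as $\theta$. Thus the interval fails in a proportion $\alpha$ of the samples, as promised, but a by-product of its own computation identifies these samples.

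We ask whether this is a defect of one construction or a consequence of accurate coverage itself, and how reliably the failures can be identified. We allow arbitrary procedures, including randomized ones. Their coverage probability is assumed to be within $\delta$ of $1-\alpha$ on a neighbourhood of the true model. For regular designs and independent errors with bounded moments and variances bounded below, we obtain the following answers.

* For every one-sided interval with $\delta\to0$, any rate-optimal estimator identifies the failures with probability tending to one. If $\delta\ge n^{-r}$ and the neighbourhood is large enough, depending on $\eta>0$, a local polynomial estimator errs with probability $O(\delta^{1/(2r+1)-\eta})$. The exponent $1/(2r+1)$ cannot be increased (Theorem 4.1 and Proposition 4.1).
* For Gaussian errors with known variances the minimax order is exactly $\delta\,\omega(1)/\omega(\delta)$, where $\omega$ is the modulus of continuity. This is a finite-sample result for linear functionals on convex symmetric classes $\mathcal F$ whose modulus is attained and unbounded. Accuracy is assumed on $\mathcal F$ and the verdict is judged on $\mathcal F/64$ (Theorem 4.3).
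* If only the total coverage of a two-sided interval is controlled, there is an observable event, of probability asymptotically at least $\alpha$, on which the conditional coverage is asymptotically at most $1/2$. For $\alpha\le1/2$ this constant is sharp (Theorem 4.4 and Proposition 4.2).

An observable event on which the conditional coverage stays on one side of the nominal level, uniformly in the parameter, is called a relevant subset; see [Bue59] and [Rob79]. Estimation of the coverage indicator is treated in [Kie77]. The closest work in this direction is [MN16], which measures such defects for confidence sets in nonstandard econometric problems and constructs sets free of them. In nonparametric problems, the cost of valid coverage has been measured by length [Don94, Low97, AK18] and by power [Fre26]. The cost of a small bias of an estimator has been measured by its variance [LB93, Low95]. These results do not say whether coverage can be predicted from the data, and we know of no earlier theorem which derives such predictability from coverage accuracy.

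Three tools are borrowed. These are the modulus of continuity with its linear estimators [DL91, Don94], the comparison of estimators across scales [Lep90], and the use of analyticity to show that similar tests lack power [Leh52].

## 2. Assumptions and definitions

We observe
$$Y_j=m(x_j)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
and fix $x_0\in(0,1)$, $\alpha\in(0,1)$ and an integer $r\ge1$. We write $\theta=m(x_0)$. Except in Lemma 4.1 and Theorem 4.3 we assume the following.

(A1) $\int_0^{x_j}d(t)\,dt=(j-1/2)/n$ for a positive continuous density $d$ on $[0,1]$.

(A2) The $\varepsilon_j$ are independent, $E\varepsilon_j=0$, $v_j=E\varepsilon_j^2\ge\underline v>0$, and $E|\varepsilon_j|^p\le\mu_p<\infty$ for every $p\ge1$.

The error laws $G=(G_1,\dots,G_n)$ may vary arbitrarily with $j$ and $n$. We write $P_{m,G}$, or simply $P$, for probabilities under (1). Positive constants $c,C$ may change from line to line. Unless otherwise indicated, they depend only on $r,\alpha,x_0,d$ and the bounds in (A2).

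Let $\mathcal F_M$ be the class of functions whose $(r-1)$-th derivative is Lipschitz with constant $M$. Put
$$\|g\|_{(r)}=\max_{0\le i\le r}\sup_x|g^{(i)}(x)|,\qquad |g|_n^2=\sum_{j=1}^n|g(x_j)|^2,$$
$$f=n^{-1/(2r+1)},\qquad \rho_n=f^r=(nf)^{-1/2}.$$

Let $\widehat m_h=\sum_jW_jY_j$ be the value at $x_0$ of the least squares polynomial of degree $r-1$ fitted to the observations with $|x_j-x_0|\le h$. By (A1) the spacings are of exact order $1/n$. Hence there is a $C_0\ge1$ such that the normalized moment matrix of the fit is uniformly positive definite for $C_0/n\le h\le\min\{x_0,1-x_0\}$; compare [Tsy09, Section 1.6]. For such $h$, at most $Cnh$ weights are nonzero, $|W_j|\le C/(nh)$, and polynomials of degree less than $r$ are reproduced. Consequently
$$|E\widehat m_h-\theta|\le CMh^r\quad(m\in\mathcal F_M),\qquad \operatorname{Var}\widehat m_h\asymp(nh)^{-1}. \tag{2}$$
In particular, $\widehat m_f-\theta=O_P(\rho_n)$ uniformly on $\mathcal F_M$.

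We also need a neighbourhood of the error laws. Let $\mathcal N(G)$ consist of all $G'$ such that each $G_j'$ arises from $G_j$ by multiplying with a probability density with values in $[1/2,3/2]$ and then centring. Such laws satisfy (A2) with modified bounds.

Confidence sets, statistics and observable events may depend on an auxiliary random variable $\xi$ that is independent of the data. This includes simulated bootstrap quantiles. A one-sided interval has the form $[L,\infty)$ with a real statistic $L$.

**Definition 2.1.** A confidence set $I$ is *$(\delta,D)$-accurate at $(m,G)$* if
$$\big|P_{m+g,G'}\big(m(x_0)+g(x_0)\in I\big)-(1-\alpha)\big|\le\delta$$
for all $g\in C^r[0,1]$ with $\|g\|_{(r)}\le D$ and all $G'\in\mathcal N(G)$.

**Definition 2.2.** A *verdict* on $I$ is a statistic with values in $\{0,1\}$. It is *wrong* if it differs from $1\{\theta\in I\}$.

## 3. The confidence limit near the true value

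We first show how to change the regression function without moving the support of the observations. This removes any need for smooth error densities.

Fix $(m,G)$ and put
$$\tau_j=\frac{\operatorname{sgn}\varepsilon_j-E\operatorname{sgn}\varepsilon_j}{E|\varepsilon_j|}.$$
Then $E\tau_j=0$ and $E\varepsilon_j\tau_j=1$. Hölder's inequality gives $E|\varepsilon_j|\ge\underline v^{3/2}\mu_4^{-1/2}$, so $|\tau_j|\le1/(2c_0)$ for some $c_0>0$. For $\sup|g|\le c_0$, define a probability measure $Q_g$ by
$$\frac{dQ_g}{dP}=\prod_{j=1}^n\big(1+g(x_j)\tau_j\big). \tag{3}$$

**Lemma 3.1.** *Let $\sup|g|\le c_0$ and $\sup|g'|\le c_0$, let $A$ be an event, and let $0<\eta<1$. Then*

(i) *$Q_g=P_{m+g,G'}$ for some $G'\in\mathcal N(G)$,*

(ii) *$|Q_g(A)-Q_{g'}(A)|\le C|g-g'|_n$,*

(iii) *$P(A)\le Q_g(A)^{1-\eta}\exp(C_\eta|g|_n^2)$.*

Choose a smooth function $b$ with support in $[-1,1]$ and $0\le b\le b(0)=1$, and put $b_h(x)=b((x-x_0)/h)$. There is a constant $B$ such that
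$$\|b_h\|_{(r)}\le Bh^{-r},\qquad |b_h|_n^2\le Cnh\qquad(1/n\le h\le1). \tag{4}$$

A narrow bump changes $\theta$ but hardly changes the law of the data. If the coverage is nearly the same with and without the bump, then $L$ can rarely lie between the two values of $\theta$. A second, wider bump carries this conclusion over to a much longer stretch.

**Proposition 3.1.** *Let $[L,\infty)$ be $(\delta,D)$-accurate at $(m,G)$, where $n^{-r}\le\delta\le1$. Let $0<\eta<1$, $1/n\le h\le1$ and $0<T\le\min\{Dh^r/(2B),c_0/2\}$. Then*
$$P(|L-\theta|\le T)\le C_D\Big(1+\frac T{\rho_n}\Big)\,\delta^{1/(2r+1)-\eta}\exp(C_\eta nhT^2), \tag{5}$$
*where $C_\eta$ does not depend on $D$.*

For a two-sided interval the contributions of the two endpoints may cancel, and (5) has no analogue. A weaker statement holds for all confidence sets.

**Proposition 3.2.** *Fix $D>0$ and $t\in\mathbb R$. Along any sequence of sample sizes tending to infinity, let $I_n$ be $(\delta_n,D)$-accurate at $(m_n,G^{(n)})$, where $\delta_n\to0$. Then*
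$$P_{m_n,G^{(n)}}\big(m_n(x_0)+t\rho_n\in I_n\big)\to1-\alpha .$$

These three assertions are proved in Section 6, as are those of the next section whose proofs do not appear there.

## 4. Recognition of coverage failures

### 4.1. One-sided intervals with general errors

An estimator $\widetilde m$ of $\theta$ gives the verdict $1\{L\le\widetilde m\}$. For every $T>0$,
$$P(\text{this verdict is wrong})\le P(|L-\theta|\le T)+P(|\widetilde m-\theta|>T). \tag{6}$$
Combining (6) with Proposition 3.1 leads to our first main result.

**Theorem 4.1.** *Assume (A1) and (A2).*

(i) *Fix any $D>0$. Let $[L_n,\infty)$ be $(\delta_n,D)$-accurate at $(m_n,G^{(n)})$, where $\delta_n\to0$. If $\widetilde m_n-m_n(x_0)=O_P(\rho_n)$, then the verdict $1\{L_n\le\widetilde m_n\}$ is wrong with probability tending to zero.*

(ii) *For all $\eta\in(0,1)$ and $M>0$ there are $D,C,n_0$ with the following property. Let $n\ge n_0$, $n^{-r}\le\delta\le1/e$ and $h_*=(n^{-1}\log(1/\delta))^{1/(2r+1)}$. If $m\in\mathcal F_M$ and $[L,\infty)$ is $(\delta,D)$-accurate at $(m,G)$, then*
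$$P\big(1\{L\le\widehat m_{h_*}\}\ne1\{L\le\theta\}\big)\le C\delta^{1/(2r+1)-\eta}.$$

In case (i), the observable event $\{\widetilde m_n<L_n\}$ has probability tending to $\alpha$. The conditional coverage tends to $0$ on this event and to $1$ on its complement. Neither verdict uses the error laws or the way in which $L$ was computed.

The exponent in (ii) cannot be improved.

**Proposition 4.1.** *Let $0<\eta<1$ and $n^{-r}\le\delta_n\to0$. There are randomized limits $L_n$ with the following properties for large $n$.*

(i) *For all $M,D>0$, the interval $[L_n,\infty)$ is $(C_{\eta,M,D}\,\delta_n,D)$-accurate at every $(m,G)$ with $m\in\mathcal F_M$ and $G$ satisfying (A2).*

(ii) *Under standard normal errors, every verdict is wrong with probability at least $c\,\delta_n^{1/(2r+1)+\eta}$ at some $m\in\mathcal F_1$.*

Coverage errors are often bounded for each fixed $m$ only, as in [Neu92]. Such a bound already implies recognizability at most functions, in the topological sense.

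**Theorem 4.2.** *Assume (A1) and (A2), and let the error laws in $G^{(n)}$ have Lebesgue densities. Let $0<\delta_n\to0$. Suppose that for each fixed $m\in C^r[0,1]$,*
$$\sup_{G'\in\mathcal N(G^{(n)})}\big|P_{m,G'}(L_n\le m(x_0))-(1-\alpha)\big|=O(\delta_n), \tag{7}$$
*with a constant that may depend on $m$. Then, for every $m$ in an open dense subset of $C^r[0,1]$, the verdict $1\{L_n\le\widehat m_f\}$ is wrong with probability tending to zero.*

### 4.2. The exact order for Gaussian errors

The loss $\eta$ comes from the change of measure in Lemma 3.1(iii). For Gaussian errors we avoid it by constructing a verdict that errs only where the relevant likelihood ratio is favourable.

Let the $\varepsilon_j\sim N(0,v_j)$ be independent with known $v_j>0$, and let the design be arbitrary. Put
$$\langle g,Y\rangle=\sum_j g(x_j)Y_j/v_j,\qquad \|g\|^2=\sum_jg(x_j)^2/v_j,$$
identifying a function with its values at the design points inside $\langle\cdot,\cdot\rangle$. Let $\mathcal F=-\mathcal F$ be a convex class of functions and $\theta(\cdot)$ a linear functional. We assume

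(A3) $\omega(u)=\sup\{\theta(g):g\in\mathcal F,\ \|g\|\le u\}$ is attained at some $\psi_u$ for each $u>0$, and $\omega(u)\to\infty$ as $u\to\infty$.

The function $\omega$ is concave and nonnegative. By (A3) it is therefore continuous, positive and strictly increasing on $(0,\infty)$, and $\omega(u)/u$ is nonincreasing. The next lemma is essentially contained in [Don94]; we include a proof in Section 6.

**Lemma 4.1.** *For each $u>0$ there is a $\lambda(u)\in(0,\omega(u)/u^2]$ such that $\widehat\theta(u)=\lambda(u)\langle\psi_u,Y\rangle$ has absolute bias at most $\omega(u)$ on $\mathcal F$ and standard deviation at most $\omega(u)/u$.*

Let $\mathcal L(\delta)$ be the set of all limits $L$ with
$$\sup_{m\in\mathcal F}|P_m(L\le\theta(m))-(1-\alpha)|\le\delta .$$
How well such a limit can conceal its failures is measured by
$$R(\delta)=\sup_{L\in\mathcal L(\delta)}\ \inf_{\chi}\ \sup_{m\in\mathcal F/64}P_m\big(\chi\ne1\{L\le\theta(m)\}\big),$$
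where $\chi$ runs over all verdicts.

Define $u_l$ by $\omega(u_l)=\omega_l:=2^l\omega(\delta)$ for $l\ge0$. Call the level $l$ *significant* if $|\widehat\theta(u_l)-L|>\omega_l/32$. Let $\widehat l$ be the largest significant level, or $0$ if there is none, and put
$$\chi^*=1\{L\le\widehat\theta(u_{\widehat l})\}. \tag{8}$$
In terms of kernel estimators, we decrease the bandwidth until the estimate first differs from $L$ by more than twice its bias bound, and we trust that estimate.

**Theorem 4.3.** *Assume independent Gaussian errors with known variances, and (A3). For all $n$ and all $0<\delta\le1$,*
$$c_\alpha\,\frac{\delta\,\omega(1)}{\omega(\delta)}\le R(\delta)\le C\,\frac{\delta\,\omega(1)}{\omega(\delta)}. \tag{9}$$
*Here $C$ is absolute and $c_\alpha>0$ depends only on $\alpha$. The upper bound is achieved by (8).*

**Corollary 4.1.** *Let the errors be Gaussian with known variances, and assume (A1) and (A2). Take $\mathcal F=\mathcal F_M$ and $\theta(m)=m(x_0)$. For large $n$, with constants that may depend on $M$,*
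$$R(\delta)\asymp\delta^{1/(2r+1)}\qquad\text{uniformly over }n^{-r}\le\delta\le1 .$$
*For $\delta\ge Cn^{-r}$ this order is attained by the nonrandomized undersmoothed limit*
$$L=\widehat m_h-\Phi^{-1}(1-\alpha)(\operatorname{Var}\widehat m_h)^{1/2},\qquad h=c(\delta^2/n)^{1/(2r+1)}.$$

Thus, up to a constant factor, no procedure of the same accuracy conceals its failures better than plain undersmoothing.

### 4.3. Two-sided intervals

Suppose that both one-sided parts of an interval $[L,U]$ are accurate at their own levels. Then Theorem 4.1 applies to $L$ and, by symmetry, to $U$, so the failures are again recognizable. We now assume accuracy only for the total coverage. Put
$$J=[\widehat m_f-K\rho_n,\ \widehat m_f+K\rho_n],\qquad A=\{J\not\subset I\}.$$

**Theorem 4.4.** *Assume (A1) and (A2). For all $\eta,M,D>0$ there are $K$, $\delta_0>0$ and $n_0$ with the following property. If $n\ge n_0$, $m\in\mathcal F_M$, and $I$ is any interval that is $(\delta_0,D)$-accurate at $(m,G)$, then*
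$$\alpha-\eta\le P(A)\le2\alpha+\eta,\qquad P(\{\theta\notin I\}\setminus A)\le\eta,\qquad P(\theta\in I\mid A)\le\tfrac12+\eta .$$

*Proof.* Let $\gamma>0$. By (2) we can choose $K$ such that $P(\theta\notin J)\le\gamma$ for large $n$. There are then $\delta_0\le\gamma$ and $n_0$ for which the hypotheses imply
$$P(\theta\pm2K\rho_n\notin I)\le\alpha+\gamma$$
for each sign. Otherwise a sequence of counterexamples would contradict Proposition 3.2.

If $\theta\notin I$ and $J\subset I$, then $\theta\notin J$. Hence
$$P(\{\theta\notin I\}\setminus A)\le\gamma,\qquad P(A\cap\{\theta\notin I\})\ge\alpha-2\gamma .$$
If $\theta\in J$ and both points $\theta\pm2K\rho_n$ lie in $I$, then $J\subset I$, because $I$ is an interval. Hence $P(A)\le2\alpha+3\gamma$, and
$$P(\theta\notin I\mid A)\ge\frac{\alpha-2\gamma}{2\alpha+3\gamma}.$$
A sufficiently small $\gamma$ gives all the assertions. □

No other choice of $A$ can lower the constant $1/2$. To see this we use the standard connection between posterior coverage and relevant subsets [Rob79, MN16].

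**Proposition 4.2.** *Let $\alpha\le1/2$, and let $\Pi$ be a prior on $(m,G)$ under which the posterior law of $\theta$ is almost surely continuous. There is a randomized interval $I$ with coverage exactly $1-\alpha$ under every $(m,G)$ such that every observable event $A$ satisfies*
$$\int P_{m,G}(A\cap\{\theta\in I\})\,d\Pi\ge\frac12\int P_{m,G}(A)\,d\Pi .$$

*Proof.* Let $q$ be a posterior median. Independently of the data, take $I=(-\infty,q]$ with probability $\alpha$, $I=(q,\infty)$ with probability $\alpha$, and $I=\mathbb R$ otherwise. Exactly one of the two half-lines contains $\theta$, so the coverage is $1-\alpha$. In all three cases the posterior probability of $I$ is at least $1/2$. Integration over $A$ gives the inequality. □

For example, we may take normal errors and $m=tb_f$, with $t$ uniform on $[-M\rho_n/B,M\rho_n/B]$. Then no event has conditional coverage below $1/2$ throughout $\mathcal F_M$.

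## 5. Discussion

1) In Section 5 of [Neu92] it is observed that the consistent methods all contain some form of undersmoothing. Corollary 4.1 gives this observation a meaning for arbitrary one-sided procedures. Define $h$ by $(nh)^{1/2}h^r=\delta$, which is the bias term in Neumann's coverage error. Then $\delta^{1/(2r+1)}=(h/f)^{1/2}$. This is the ratio between the error of the rate-optimal estimator and the standard deviation of the undersmoothed one.

2) The upper bounds do not distinguish between undersmoothing, bias correction with or without a variance adjustment, and the bootstrap. The number $r$ is simply the smoothness under which accuracy is claimed. If a bias correction uses additional derivatives, then the verdict may use them too.

3) It is essential that overcoverage counts as an error. Under Gaussian errors, the limit $\widehat m_f-z(\operatorname{Var}\widehat m_f)^{1/2}$ with a large fixed $z$ has coverage at least $1-\alpha$ on $\mathcal F_M$. By Lemma 6.2, every verdict on it has a worst-case error probability bounded away from zero. Conservative intervals in the spirit of [Don94, AK18] can therefore avoid the effect. By Corollary 4.1, a one-sided interval that avoids it must miss the nominal level by a fixed amount somewhere in the class.

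4) The shape of the confidence set matters. The conditional coverage that can always be exposed is $0$ for half-lines and $1/2$ for intervals. For unions of two intervals there need be no relevant subset at all. Let $H$ be a continuous posterior distribution function of $\theta$, and let $\xi$ be uniform on $[0,1]$. The set of all $t$ for which the fractional part of $H(t)+\xi$ is at least $\alpha$ has at most two components. Both its coverage and its posterior probability equal $1-\alpha$.

5) The effect sets in slowly. For $r=2$ and Neumann's accuracy $\delta=n^{-4/7}$, we have $\delta^{1/(2r+1)}=n^{-4/35}$. We have not optimized any constants. We do not know whether the factor $64$ in the definition of $R(\delta)$ can be replaced by $1$, or whether $\eta$ can be removed when the error laws are unknown.

## 6. Appendix

We begin with two auxiliary lemmas.

**Lemma 6.1.** *For each $M$ there is a $K$ such that, for large $n$, $m\in\mathcal F_M$, $1\le\ell\le r\log n$ and $h=(\ell/n)^{1/(2r+1)}$,*
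$$P(|\widehat m_h-\theta|>Kh^r)\le Ce^{-\ell}.$$

*Proof.* Put $N=nh\ge n^{2/3}$, so that $h^r=(\ell/N)^{1/2}$. Replace $\varepsilon_j$ by $\varepsilon_j1\{|\varepsilon_j|\le N^{1/4}\}$. This changes $\widehat m_h$ with probability at most $C\mu_pN^{1-p/4}$, which is at most $Cn^{-r}\le Ce^{-\ell}$ for a large fixed $p$. It changes the mean by at most $CN^{-3/4}\le Ch^r$.

The centred truncated summands are bounded by $CN^{-3/4}$ and have total variance at most $C/N$. By Bernstein's inequality, their sum exceeds $ah^r$ in absolute value with probability at most
$$2\exp\Big(-\frac{a^2\ell}{C+Ca\,\ell^{1/2}N^{-1/4}}\Big).$$
Since $\ell^{1/2}N^{-1/4}$ is bounded, this is at most $2e^{-\ell}$ for a large fixed $a$. The bias is bounded by (2). □

For the lower bounds, consider two models $P_0,P_1$ with target values $0$ and $\theta_1>0$. On $\{0<L\le\theta_1\}$, any verdict is wrong for one of them. Therefore
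$$P_0(\text{wrong})+P_1(\text{wrong})\ge E_0\Big[1\{0<L\le\theta_1\}\min\Big\{1,\frac{dP_1}{dP_0}\Big\}\Big]. \tag{10}$$

**Lemma 6.2.** *In the setting of Theorem 4.3, let $\widehat\theta$ be a linear combination of the $Y_j$ and an independent centred normal variable, with variance $\sigma^2>0$. Let $L=\widehat\theta-z\sigma$. Then every verdict is wrong with probability at least $c(z)\min\{1,\omega(1)/\sigma\}$ at some $m\in\mathcal F/64$, where $c(z)>0$ depends only on $z$.*

*Proof.* Apply (10) to $m=0$ and $m_1=\psi_1/64$, so that $\theta_1=\omega(1)/64$. The log-likelihood ratio is $X-\|m_1\|^2/2$, where $X=\langle m_1,Y\rangle$.

Under $P_0$, the variables $X$ and $Z=\widehat\theta/\sigma$ are centred and jointly normal, with $\operatorname{Var}X\le1=\operatorname{Var}Z$. Hence $P_0(X\ge-|Z|\mid Z)\ge1/2$. Put $w=\min\{1,\theta_1/\sigma\}$. The event $\{0<L\le\theta_1\}$ contains $\{z<Z\le z+w\}$. The right-hand side of (10) is therefore at least $\frac12e^{-|z|-2}\phi(|z|+1)\,w$. □

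*Proof of Lemma 3.1.* Each factor in (3) lies in $[1/2,3/2]$ and has expectation one. Under $Q_g$ the variables $Y_j-m(x_j)$ are independent with means $g(x_j)$. This proves (i).

The $\chi^2$-divergence between the $j$-th factors of $Q_g$ and $Q_{g'}$ is at most $2(g(x_j)-g'(x_j))^2E\tau_j^2$. The sum of these divergences bounds the Kullback–Leibler divergence of the products, so (ii) follows from Pinsker's inequality.

Finally, put $Z=dQ_g/dP$ and $p=1/\eta$. Hölder's inequality gives
$$P(A)=\int_AZ^{-1}dQ_g\le Q_g(A)^{1-\eta}\big(E_PZ^{1-p}\big)^{\eta}.$$
For $|x|\le1/2$ we have $(1+x)^{1-p}\le1+(1-p)x+C_px^2$. Since $E\tau_j=0$, it follows that $E_PZ^{1-p}\le\exp(C_\eta|g|_n^2)$. This proves (iii). □

*Proof of Proposition 3.1.* Put
$$h_0=(\delta^2/n)^{1/(2r+1)}\in[1/n,1],\qquad a=\min\{D/(2B),c_0/2\},\qquad s=ah_0^r .$$
Then $s=a\rho_n\delta^{2r/(2r+1)}$, and $|sb_{h_0}|_n\le C\delta$ by (4).

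For $|t|\le T$, let $g=tb_h$ and $g_\pm=g\pm sb_{h_0}$. These functions are bounded by $c_0$, their norms $\|\cdot\|_{(r)}$ are at most $D$, and $g_\pm(x_0)=t\pm s$. Accuracy and Lemma 3.1(i) give
$$|Q_{g_\pm}(L\le\theta+t\pm s)-(1-\alpha)|\le\delta .$$
By Lemma 3.1(ii), we may replace $Q_{g_\pm}$ by $Q_g$ at a cost of $C\delta$. Subtracting the two relations yields
$$Q_g(t-s<L-\theta\le t+s)\le C\delta .$$
By Lemma 3.1(iii) and (4), the same event has $P$-probability at most $C\delta^{1-\eta}\exp(C_\eta nhT^2)$.

The interval $[-T,T]$ is covered by at most $2+T/s$ intervals $(t-s,t+s]$ with $|t|\le T$. Summing over them and inserting the value of $s$ gives (5). □

*Proof of Proposition 3.2.* Choose $\kappa\ge1$ with $|t|B\kappa^{-r}\le D/2$, and let $0<\kappa'<1$. For complex $z$, put
$$g_z=t\rho_n\{(1-z)b_{\kappa f}+zb_{\kappa'f}\},$$
$$F_n(z)=E\Big[1\{m_n(x_0)+t\rho_n\in I_n\}\prod_j\big(1+g_z(x_j)\tau_j\big)\Big].$$
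Each $F_n$ is a polynomial. By the Cauchy–Schwarz inequality, $E\tau_j=0$ and (4), we have for large $n$
$$|F_n(z)|^2\le\prod_j\big(1+|g_z(x_j)|^2E\tau_j^2\big)\le\exp\big(Ct^2\kappa(1+|z|)^2\big).$$
Thus the $F_n$ form a normal family.

We have $g_z(x_0)=t\rho_n$ for every $z$. For real $z$ with $|z|\le\zeta$, where $\zeta>0$ does not depend on $n$,
$$\|g_z\|_{(r)}\le D/2+2|z||t|B(\kappa')^{-r}\le D .$$
Moreover, $\sup|g_z|\to0$ uniformly for bounded $z$. Accuracy and Lemma 3.1(i) therefore give $F_n(z)\to1-\alpha$ on $[-\zeta,\zeta]$. By the identity theorem, every locally uniform subsequential limit of $F_n$ is the constant $1-\alpha$. Hence $F_n(1)\to1-\alpha$.

By Lemma 3.1(ii), $F_n(1)$ differs from the probability in the assertion by at most $C|g_1|_n\le C|t|\sqrt{\kappa'}$ for large $n$. Letting $\kappa'\to0$ completes the proof. □

*Proof of Theorem 4.1.* (i) We may replace $\delta_n$ by $\max\{\delta_n,n^{-r}\}$. Fix $K>0$ and apply (5) with
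$$T=K\rho_n,\qquad h=(2BK/D)^{1/r}f,\qquad \eta=1/(4r+2).$$
The side conditions hold for large $n$, and $nhT^2$ does not depend on $n$. Hence $P(|L_n-\theta|\le K\rho_n)\to0$. Now use (6) and let $K\to\infty$.

(ii) Put $\ell=\log(1/\delta)$ and take $K$ from Lemma 6.1. Choose $\kappa>0$ with $C_{\eta/3}\,\kappa K^2\le\eta/3$, where $C_{\eta/3}$ is the constant in the exponent of (5). Put
$$D=2BK\kappa^{-r},\qquad T=Kh_*^r,\qquad h=\kappa h_* .$$
The side conditions of Proposition 3.1 hold for large $n$, uniformly in $\delta$. We have
$$nhT^2=\kappa K^2\ell,\qquad T/\rho_n=K\ell^{r/(2r+1)}\le C\delta^{-\eta/3}.$$
Thus (5), with $\eta/3$ in place of $\eta$, bounds the first term in (6) by $C\delta^{1/(2r+1)-\eta}$. The second term is at most $C\delta$ by Lemma 6.1. □

*Proof of Proposition 4.1.* Write $\delta=\delta_n$ and let $\xi$ be uniform on $[0,1]$. Put
$$h=C_0(\delta^{2-2\eta}/n)^{1/(2r+1)},\qquad \sigma=\delta^{-\eta}(nh)^{-1/2},\qquad L=\widehat m_h+\sigma(\xi-1+\alpha).$$
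Let $\Delta=(\widehat m_h-\theta)/\sigma$ and $p=\max\{2,1/\eta\}$.

(i) By (2) and the Marcinkiewicz–Zygmund inequality,
$$|E\Delta|\le C\delta,\qquad E|\Delta|^p\le C\delta^{\eta p}\le C\delta .$$
These bounds hold uniformly over $\mathcal F_{M+D}$ and $\mathcal N(G)$, with $C$ depending on $\eta,M,D$. Given the data, the coverage probability is $1-\alpha-\Delta$ truncated to $[0,1]$. The truncation changes it by at most $C|\Delta|^p$. Taking expectations proves (i).

(ii) Apply (10) to $m=0$ and $m_1=\rho_nb_f/B\in\mathcal F_1$. Here $\theta_1=\rho_n/B$ and
$$\theta_1/\sigma\asymp\delta^{\eta+(1-\eta)/(2r+1)}\to0 .$$
Since $|m_1|_n\le C$, the likelihood ratio exceeds a positive constant with $P_0$-probability at least $1/2$. For large $n$ we also have $|\Delta|\le\min\{\alpha,1-\alpha\}/2$ with $P_0$-probability at least $3/4$. On the latter event, the conditional probability of $\{0<L\le\theta_1\}$ given the data equals $\theta_1/\sigma$. So the right-hand side of (10) is at least $c\,\theta_1/\sigma\ge c\,\delta^{\eta+1/(2r+1)}$. □

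*Proof of Theorem 4.2.* Let $S_k$ be the set of $m$ for which the left-hand side of (7) is at most $k\delta_n$ for all $n$. These sets cover the Banach space $C^r[0,1]$. By Baire's theorem, $U=\bigcup_k\operatorname{int}\overline{S_k}$ is open and dense.

Let $m\in\operatorname{int}\overline{S_k}$. By approximating the functions $m+1/i$, we find $m_i\in S_k$ with $m_i\to m$ and $m_i(x_0)>m(x_0)$. Fix $n$ and $G'\in\mathcal N(G^{(n)})$. Since $G'$ has densities, $P_{m_i,G'}\to P_{m,G'}$ in total variation. Right continuity of the distribution function of $L_n$ then gives
$$P_{m_i,G'}(L_n\le m_i(x_0))\to P_{m,G'}(L_n\le m(x_0)).$$
Hence $m\in S_k$.

Thus each $m\in U$ has a ball around it contained in some $S_k$. This means that $[L_n,\infty)$ is $(k\delta_n,D)$-accurate at $(m,G^{(n)})$ for some $D>0$. Theorem 4.1(i) applies with $\widetilde m_n=\widehat m_f$. □

*Proof of Lemma 4.1.* Let $a$ be the slope of a supporting line of $\omega$ at $u$. Then $0<a\le\omega(u)/u$. Put $\lambda=a/u$. For $m\in\mathcal F$,
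$$\theta(m)\le\omega(u)+a(\|m\|-u)\le\omega(u)+\tfrac\lambda2(\|m\|^2-u^2).$$
Hence $\psi_u$ maximizes $\theta(m)-\lambda\|m\|^2/2$ over $\mathcal F$. Differentiation along the segment from $\psi_u$ to $m$ gives
$$\theta(m)-\lambda\langle\psi_u,m\rangle\le\omega(u)-\lambda\|\psi_u\|^2\le\omega(u).$$
The same holds for $-m$, which proves the bias bound. The standard deviation is $\lambda\|\psi_u\|\le\omega(u)/u$. □

*Proof of Theorem 4.3.* For the lower bound, add independent centred normal noise to $\widehat\theta(\delta)$, so that the sum $\widehat\theta$ has standard deviation $\sigma=\omega(\delta)/\delta\ge\omega(1)$. Its absolute bias on $\mathcal F$ is at most $\delta\sigma$. Thus $\widehat\theta-\Phi^{-1}(1-\alpha)\sigma$ belongs to $\mathcal L(\delta)$, and Lemma 6.2 gives the claim.

For the upper bound, fix $L\in\mathcal L(\delta)$ and $m\in\mathcal F/64$. Write
$$\theta=\theta(m),\qquad g_l=\psi_{u_l},\qquad \lambda_l=\lambda(u_l),\qquad N_l=\lambda_l\langle g_l,Y-m\rangle,\qquad s=\omega(\delta)/4 .$$
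The bias is linear in $m$, so Lemma 4.1 gives
$$|\widehat\theta(u_l)-\theta-N_l|\le\omega_l/64. \tag{11}$$
Since $\omega(2u)\le2\omega(u)$, we have $u_{l+1}\ge2u_l$. The standard deviation of $N_l/\omega_l$ is at most $1/u_l$, so $N_l/\omega_l\to0$ almost surely. By (11), only finitely many levels are significant, and (8) is well defined. The rest of the proof has four parts.

*1) A short interval around the true value.* Let $m'\in\mathcal F/2$. The functions $m'\pm g_0/2$ lie in $\mathcal F$ and have target values $\theta(m')\pm2s$. Since $\|g_0\|\le u_0=\delta$, their laws are within total variation distance $\delta/2$ of $P_{m'}$. Hence both probabilities $P_{m'}(L\le\theta(m')\pm2s)$ are within $3\delta/2$ of $1-\alpha$. This gives
$$P_{m'}(|L-\theta(m')|\le s)\le3\delta\qquad(m'\in\mathcal F/2). \tag{12}$$

*2) The noise under a wrong verdict.* Suppose that $t=L-\theta>s$ and $\chi^*=1$. We claim that there is an $l\ge1$ with
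$$\omega_l\ge4t\qquad\text{and}\qquad N_l\ge t/2+\omega_l/64. \tag{13}$$
Let $k\ge1$ be the level with $4t\le\omega_k<8t$.

If $\widehat l\ge k$, take $l=\widehat l$. This level is significant and $\chi^*=1$, so $\widehat\theta(u_l)>L+\omega_l/32$. Then (11) gives $N_l>t+\omega_l/64$.

If $\widehat l<k$, take $l=k$. This level is not significant, so (11) gives $N_k\ge t-3\omega_k/64$. Since $\omega_k/16<t/2$, we again obtain (13).

*3) Change of measure.* For $l\ge1$ and $1\le i\le2^l$, put
$$E_{il}=\{is<L-\theta\le(i+1)s,\ \ N_l\ge is/2+\omega_l/64\}.$$
By (13) and $\omega_l=4s\,2^l$, these events cover $\{L-\theta>s,\ \chi^*=1\}$.

Let $a=is/\omega_l\le1/4$ and $m_{il}=m+ag_l$. Then $m_{il}\in\mathcal F/2$ and $\theta(m_{il})=\theta+is$. By (12), $P_{m_{il}}(E_{il})\le3\delta$. Using $\lambda_l\le\omega_l/u_l^2$ and $\|g_l\|\le u_l$, we find on $E_{il}$ that
$$\log\frac{dP_{m_{il}}}{dP_m}=\frac{aN_l}{\lambda_l}-\frac{a^2\|g_l\|^2}2\ge\frac{is\,u_l^2}{\omega_l^2}\Big(N_l-\frac{is}2\Big)\ge\frac{is\,u_l^2}{64\,\omega_l}.$$
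Therefore
$$P_m(E_{il})\le3\delta\exp\Big(-\frac{is\,u_l^2}{64\,\omega_l}\Big).$$

*4) Summation.* There are $2^l=\omega_l/(4s)$ values of $i$, and $\sum_{i\ge1}e^{-ix}\le1/x$ for $x>0$. Thus
$$\sum_{l,i}P_m(E_{il})\le\frac{3\delta}s\sum_{l\ge1}\omega_l\min\Big\{\frac14,\frac{64}{u_l^2}\Big\}.$$
The $\omega_l$ with $u_l\le1$ sum to at most $2\omega(1)$. For $u_l>1$ we have $\omega_l/u_l^2\le\omega(1)/u_l$, and these terms also sum to at most $2\omega(1)$. Hence
$$P_m(L-\theta>s,\ \chi^*=1)\le387\,\delta\,\omega(1)/s .$$

The same bound holds for $\{\theta-L>s,\ \chi^*=0\}$, by the same argument with $-N_l$ and $m-ag_l$. The remaining event $\{|L-\theta|\le s\}$ has probability at most $3\delta$ by (12). Since $4s=\omega(\delta)\le\omega(1)$, the upper bound in (9) follows. □

*Proof of Corollary 4.1.* We first check (A3). Subtract from $g\in\mathcal F_M$ its Taylor polynomial of degree $r-1$ at zero. By the Arzelà–Ascoli theorem, the set of vectors $(g(x_0),g(x_1),\dots,g(x_n))$ is then the sum of a compact set and a linear subspace, so it is closed. For every admissible $h$, (2) and the Cauchy–Schwarz inequality give
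$$|g(x_0)|\le C(nh)^{-1/2}\|g\|+CMh^r\qquad(g\in\mathcal F_M). \tag{14}$$
Hence the supremum in (A3) is attained. It is unbounded because $\mathcal F_M$ contains all constants.

For $n^{-r}\le u\le1$, put $h_u=(u^2/n)^{1/(2r+1)}\ge1/n$. Inequality (14) with $h=C_0h_u$ gives $\omega(u)\le Ch_u^r$. The function $ch_u^rb_{h_u}$ gives $\omega(u)\ge ch_u^r$, by (4). Therefore
$$\delta\,\omega(1)/\omega(\delta)\asymp\delta^{1/(2r+1)},$$
and the first assertion follows from Theorem 4.3.

Now take $h=ch_\delta$. This bandwidth is admissible if $\delta\ge Cn^{-r}$. By (2), the absolute bias of $\widehat m_h$ is at most $\delta$ times its standard deviation $\sigma$ when $c$ is small. So the undersmoothed limit belongs to $\mathcal L(\delta)$. Since $\omega(1)/\sigma\asymp(h/f)^{1/2}\asymp\delta^{1/(2r+1)}$, Lemma 6.2 gives the second assertion. □

## References

[AK18] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

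[Bue59] R. J. Buehler. Some validity criteria for statistical inferences. *Ann. Math. Statist.*, 30:845–863, 1959.

[CCF18] S. Calonico, M. D. Cattaneo, and M. H. Farrell. On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.*, 113:767–779, 2018.

[CCF22] S. Calonico, M. D. Cattaneo, and M. H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28:2998–3022, 2022.

[DL91] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

[Don94] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[Fre26] H. Freeman. Local asymptotic power of honest confidence intervals. arXiv:2607.10558, 2026.

[Hal91] P. Hall. Edgeworth expansions for nonparametric density estimators, with applications. *Statistics*, 22:215–232, 1991.

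[Kie77] J. Kiefer. Conditional confidence statements and confidence estimators. *J. Amer. Statist. Assoc.*, 72:789–808, 1977.

[LB93] R. C. Liu and L. D. Brown. Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.*, 21:1–13, 1993.

[Leh52] E. L. Lehmann. Testing multiparameter hypotheses. *Ann. Math. Statist.*, 23:541–552, 1952.

[Lep90] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[Low95] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 23:824–835, 1995.

[Low97] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554, 1997.

[MN16] U. K. Müller and A. Norets. Credibility of confidence sets in nonstandard econometric problems. *Econometrica*, 84:2183–2213, 2016.

[Neu92] M. H. Neumann. Pointwise confidence intervals in nonparametric regression with heteroscedastic error structure. Preprint No. 34, Institut für Angewandte Analysis und Stochastik, Berlin, 1992.

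[Rob79] G. K. Robinson. Conditional properties of statistical procedures. *Ann. Statist.*, 7:742–755, 1979.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
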